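# Output-feedback disturbance-to-state stabilization of an integrator chain cascaded with a reaction-diffusion equation: classification of the linear-growth structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of integrators is perturbed by an unknown, possibly time-varying nonlinearity of linear growth and is driven through a disturbed reaction-diffusion equation. Only the first ODE state and one boundary value are measured. A *pattern* lists the states allowed in the growth bound of each component of the nonlinearity. We determine all patterns for which, for every known growth rate, one causal output feedback achieves global exponential disturbance-to-state stability uniformly in the nonlinearity. We solve the same problem for linear controllers and for linear time-invariant controllers, and the three answers differ. Linear time-invariant control works exactly for the lower triangular and the feedforward patterns. Linear periodic control handles a family of non-triangular patterns, and a further family requires nonlinear control. For all remaining patterns, no causal controller exists once the growth rate exceeds a constant depending only on the dimension.

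**Keywords:** ODE-heat cascade; input-to-state stability; output feedback; non-triangular systems; limits of feedback.

## 1 Introduction

Input-to-state stability bounds the state of a system by a decaying function of the initial condition plus a function of the disturbances. It is now a standard design objective for partial differential equations [15]. One test case is an ODE actuated through a diffusion process. The linear cascade was stabilized by Krstic [12], and nonlinear ODEs were considered in [1,4,10].

BenAbdallah and Dlala [2] treat a disturbed cascade by output feedback. Their ODE is a chain of integrators whose nonlinearity obeys the feedforward bound $|f_i|\le\theta\sum_{j\ge i+2}|X_j|$, with $\theta$ known but arbitrary. They regard such a structural restriction as unavoidable in observer-based design, and they ask whether wider classes can be handled. This paper determines exactly which structures can be.

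The question also arises without the diffusion. There, gain scaling handles the lower triangular and feedforward bounds [5,17]. Wei [19] characterized the locations of arbitrarily large uncertainties that permit quadratic stabilization by linear *state* feedback. Hashimoto and Amemiya gave sufficient configurations for output feedback [7], and characterized controllability and observability under constant uncertainties [8]. The counterexamples of [14] to global output feedback rely on superlinear growth. To our knowledge, no necessary and sufficient structural condition was known for arbitrary output-feedback controllers, even for the ODE alone.

Theorem 3 gives this condition, together with its counterparts for linear and for linear time-invariant (LTI) controllers. The estimates are required to be uniform over all nonlinearities with the given pattern and growth rate. In this setting, triangularity is necessary for LTI control but not for the two larger classes. Advantages of nonlinear or periodic control are known in other robust problems [3,11,16]. Here we identify every pattern for which such an advantage occurs.

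We use several established ideas: the Gevrey parametrization of the heat equation [13], modal stabilization [18], gain scaling [5,17], alternation of waiting and acting [9], and trial of finitely many candidate controllers [6]. The main new arguments are the induction of Section 4.3 and the obstructions of Section 5.

Section 2 states the result, and the proof has three steps. Section 3 reduces the design to the ODE, Section 4 constructs the controllers, and Section 5 proves necessity. Section 6 concludes, and three lemmas are proved in the Appendix.

## 2 Problem statement and main result

### 2.1 Problem formulation

Consider

$$\dot X=AX+Bu(0,t)+f(t,X)+d_1(t),\tag{1}$$

$$u_t=u_{xx}+cu+d_2(x,t),\qquad x\in(0,1),\tag{2}$$

$$u_x(0,t)=d_3(t),\qquad u_x(1,t)=U(t)+d_4(t),\tag{3}$$

$$y=(y_1,y_2)=(X_1(t),u(1,t))+d_5(t).\tag{4}$$

Here $X\in\mathbb R^n$, $AX=(X_2,\dots,X_n,0)^T$ and $B=e_n$. The constant $c\in\mathbb R$ is known, and $u(\cdot,0)=u_0\in L^2(0,1)$. This is the system of [2], with a vector disturbance $d_1$, sensor noise $d_5$, and time dependence allowed in $f$.

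We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $X_{\ge j}=(X_j,\dots,X_n)$. The letters $A,B$ also denote the matrices of shorter chains.

### 2.2 Assumptions and discussion

**Assumption 1.** The disturbances are measurable, and for every $t$,
$$D(t)=\operatorname*{ess\,sup}_{[0,t]}\big(|d_1|+\|d_2\|+|d_3|+|d_4|+|d_5|\big)<\infty.$$

**Assumption 2.** The map $f$ is measurable in $t$ and locally Lipschitz in $X$, locally uniformly in $t$. For a known *pattern* $S\subset\{1,\dots,n\}^2$ and a known $\theta>0$,
$$|f_i(t,X)|\le\theta\sum_{j:\,(i,j)\in S}|X_j|,\qquad 1\le i\le n.\tag{5}$$

Such an $f$ is called *admissible*. An entry $(i,j)$ is *forward* if $j\ge i+2$, and an entry $(k,l)$ is *backward* if $l\le k$. The pattern of [2] consists of all forward entries.

Suppose a measurable signal satisfies (5) along a curve $X(t)$. Then it equals $\Theta(t)X(t)$, where $\Theta$ is measurable, supported in $S$, and $|\Theta_{ij}|\le\theta$. Indeed, take $\Theta_{ij}=f_i\operatorname{sgn}X_j/\sum_{r:(i,r)\in S}|X_r|$, with $0/0=0$. Conversely, every such map $\Theta(t)X$ is admissible.

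**Definition 1.** A *controller* is a causal map $\mathcal C:y\mapsto U$ from $L^2_{\rm loc}([0,\infty);\mathbb R^2)$ to $L^2_{\rm loc}([0,\infty))$ for which the closed loop has exactly one solution on every interval $[0,T]$, for all initial states, disturbances and admissible $f$. It is *linear* if it is a linear map that is bounded on each $L^2(0,T)$. It is *LTI* if it also commutes with delays.

A general controller may thus be discontinuous, time-varying and infinite-dimensional. Its internal state, if it has one, starts from a fixed value.

**Definition 2.** A controller *stabilizes* $(S,\theta)$ if there are $M,\omega>0$ and a class $\mathcal K$ function $\Gamma$ such that
$$|X(t)|+\|u(\cdot,t)\|\le Me^{-\omega t}\big(|X(0)|+\|u_0\|\big)+\Gamma(D(t))\tag{6}$$
for all $t\ge0$, initial states, disturbances and admissible $f$.

### 2.3 Main result

A *pair* means a forward entry $(i,j)\in S$ together with a backward entry $(k,l)\in S$. Consider the following conditions.

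- **(S0)** $S$ contains no entry $(i,i+1)$.
- **(S1)** Every pair satisfies $i+2\le l\le k\le j-1$.
- **(S2)** For every pair with $l<k$, there is an $r$ with $k<r<j$ and $(r,r)\notin S$.

**Theorem 3.** *Fix $n$, $c$ and $S$, and let Assumptions 1 and 2 hold.*

*(i) A stabilizing controller exists for every $\theta$ if and only if (S0), (S1) and (S2) hold.*

*(ii) A linear stabilizing controller exists for every $\theta$ if and only if (S0) holds and every pair satisfies $i+2\le l\le k\le j-2$.*

*(iii) An LTI stabilizing controller exists for every $\theta$ if and only if (S0) holds and $S$ contains no pair.*

*When the relevant condition holds, $\Gamma$ can be taken linear. When it fails, no controller of that class stabilizes $(S,\theta)$ for any $\theta\ge\theta_n$, where $\theta_n$ depends only on $n$. This impossibility persists under either one of two relaxations: requiring (6) only for zero disturbances, or requiring (6) only for time-independent $f$.*

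The following examples separate the classes.

| $n$ | $S$ | Output feedback for large $\theta$ |
|---|---|---|
| 5 | $\{(1,5),(3,3)\}$ | linear is possible, LTI is not |
| 4 | $\{(1,4),(3,3)\}$ | nonlinear is possible, linear is not |
| 3 | $\{(1,3),(3,1)\}$ | impossible |

**Remark 4 (failure of separation).** The ODE in the last example is robustly stabilizable by state feedback for every $\theta$. Put $z_1=\varepsilon X_1$, $z_2=X_2+z_1$, $z_3=X_3+z_2$, and use the input $-\kappa z_3$. Then
$$\tfrac12\tfrac{d}{dt}|z|^2\le-\varepsilon z_1^2+\varepsilon(2+\theta)|z_1z_2|-(1-\varepsilon-\varepsilon\theta)z_2^2+C_\varepsilon|z||z_3|-\kappa z_3^2 .$$
The right side is negative definite if $\varepsilon$ is small and then $\kappa$ is large.

This ODE is also zero-state observable for every admissible $f$. With zero input and $X_1\equiv0$, the state $X_3$ is constant, $\dot X_2=X_3$ and $|X_2|\le\theta|X_3|$, which forces $X\equiv0$. Nevertheless, robust output feedback is impossible.

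**Remark 5.** The equivalences (i)–(iii) also hold for the directly actuated ODE, with $u(0,t)$ replaced by $U(t)$ and only $y_1$ measured. In the proofs, take $U=v$, $w=0$ and $\mathcal G=\mathcal C$.

## 3 Well-posedness and reduction to the ODE

Solutions of (2)–(3) are understood in the weak sense. They lie in $C([0,T];L^2)\cap L^2(0,T;H^1)$, so their boundary values belong to $L^2(0,T)$.

**Lemma 6.** *There is a causal LTI operator $\mathcal C_0$, bounded on each $L^2(0,T)$, such that the system*
$$w_t=w_{xx}+cw+d_2,\quad w_x(0,\cdot)=d_3,\quad w_x(1,\cdot)=\mathcal C_0\big(w(1,\cdot)+d_{5,2}\big)+d_4,\quad w(\cdot,0)=u_0$$
*has a unique solution. For some $C,\mu>0$, this solution satisfies*
$$\|w(\cdot,t)\|+\int_{(t-1)_+}^t|w(0,s)|\,ds\le C\big(e^{-\mu t}\|u_0\|+D(t)\big).\tag{7}$$

The proof is in Appendix A.

A *pulse* is a smooth function $\rho$, compactly supported in $(0,\infty)$, such that $\sup|\rho^{(m)}|\le C^{m+1}(m!)^{3/2}$ for some $C$ and all $m$. Every interval in $(0,\infty)$ supports a nonzero pulse $\chi\ge0$. Derivatives, delays, dilations and polynomial multiples of pulses are pulses.

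If $\chi$ is supported in $(0,T)$, the controllability Gramian weighted by $\chi$ is invertible. The pulses $\chi(t)B^Te^{A^T(T-t)}\lambda$ therefore steer an unperturbed chain between any two states, with $\lambda$ linear in those states.

Following [13], set
$$\mathcal H\rho(x,t)=\sum_{m\ge0}\frac{x^{2m}}{(2m)!}(\partial_t-c)^m\rho(t).$$
Since $(2m)!\ge(m!)^2$, this series and its derivatives converge uniformly. It solves the undisturbed equation (2), with value $\rho$ and zero flux at $x=0$. It vanishes at times outside the support of $\rho$.

We shall generate, causally from $y_1$, a signal $v$ of one of two forms. The first is a locally finite sum $v=\sum\gamma_\nu\rho_\nu$ of pulses, and we then put $\bar u=\sum\gamma_\nu\mathcal H\rho_\nu$. The second is a time convolution $v=\rho*v^0$, and we then put $\bar u=\mathcal H\rho*v^0$. In both cases the boundary control is
$$U=\bar u_x(1,\cdot)+\mathcal C_0\big(y_2-\bar u(1,\cdot)\big).\tag{8}$$
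Then $w=u-\bar u$ is the solution in Lemma 6, and (1) becomes
$$\dot X=AX+Bv+f(t,X)+\delta,\qquad\delta=d_1+Bw(0,\cdot).\tag{9}$$

The signal $\delta$ does not depend on $X$ or $v$. In all our designs, $v$ depends on $y_1$ with a positive delay. Hence (9) has a unique global solution, obtained interval by interval, and (8) is a controller.

## 4 Global exponential disturbance-to-state stabilization

### 4.1 Triangular patterns

Suppose that (S0) holds and there is no pair. In the variables $Z_i(s)=h^iX_i(hs)$, the entry $\Theta_{ij}$ becomes $h^{i+1-j}\Theta_{ij}$. These entries tend to zero as $h\to0$ if all entries of $S$ are backward, and as $h\to\infty$ if all are forward.

For a suitable $h$, an observer-based stabilizer of the unperturbed scaled chain thus retains its quadratic Lyapunov function for every $\Theta$. In the original variables it has the form
$$\dot{\hat X}=F\hat X+Ly_1,\qquad\hat X(0)=0,\qquad v^0=K\hat X .$$
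With $v=v^0$, the transition matrix of $z=(X,\hat X)$ is bounded by $Ce^{-2\omega(t-s)}$, uniformly in $\Theta$. We may assume $0<\omega<\mu$.

Now take $v=\rho*v^0$, where $\rho\ge0$ is a pulse of integral one supported in $(0,\varepsilon)$, with $\varepsilon\le1$. Since $|\dot v^0|\le C(|z|+|d_5|)$,
$$|v(t)-v^0(t)|\le C\varepsilon\Big(\sup_{[(t-\varepsilon)_+,t]}|z|+D(t)\Big).$$
Let $m(t)=\sup_{s\le t}e^{\omega s}|z(s)|$. Variation of constants and (7) give
$$m(t)\le C\big(|X(0)|+\|u_0\|+e^{\omega t}D(t)\big)+C\varepsilon m(t),$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so that $C\varepsilon\le1/2$. Since $\|\bar u(\cdot,t)\|\le C_\varepsilon e^{-\omega t}m(t)$, we obtain (6) with linear $\Gamma$. The controller is LTI, which proves sufficiency in (iii).

### 4.2 Structure and observation of mixed patterns

For the rest of Section 4, assume (S0)–(S2) and that $S$ contains a pair. Define
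$$p=1+\max\{i:(i,j)\in S\text{ is forward}\},\qquad q=\min\{j:(i,j)\in S\text{ is forward}\}.$$
By (S1), $2\le p\le q-2$, and the pattern has the following form.

- The rows $i<p$ involve only $X_{\ge q}$.
- The rows $p<i<q$ involve only $X_{p+1},\dots,X_i$.
- Row $p$ and the rows $i\ge q$ are empty.

We work with (9) on finite time intervals. On the interval under consideration, put
$$\Delta=\|\delta\|_{L^1}+\|d_5\|_{L^2},\qquad\Xi_j=|X_{\ge j}(0)|+\Delta,\qquad\Xi_{n+1}=\Delta .$$
The constant in a term $O(\Xi_j)$ may depend on all design parameters. No constant depends on $f$, on the initial state or on the disturbances.

**Lemma 7.** *There are $T_0,C_0>0$ such that, if $v=0$ on $[0,T_0]$, then $\sigma=\|y_1\|_{L^2(0,T_0)}$ satisfies*
$$|X(0)|\le C_0(\sigma+\Delta),\qquad\sigma\le C_0(|X(0)|+\Delta).\tag{10}$$

The proof is in Appendix B. We call this operation *listening*. It reveals the size of the state up to a constant factor.

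### 4.3 Controller design

A *routine* of length $T$ is a rule $v=\sum\gamma_\nu\rho_\nu$ with finitely many fixed pulses supported in $(0,T)$. Each $\gamma_\nu$ is a Lipschitz functional of $y_1\in L^2(0,t_\nu)$ that vanishes at zero, where $t_\nu<\min\operatorname{supp}\rho_\nu$. The routine is *linear* if these functionals are linear. Finitely many applications of Gronwall's inequality give, for each routine,
$$\sup_{[0,T]}|X|+\sum_\nu|\gamma_\nu|\le C(|X(0)|+\Delta).\tag{11}$$

A routine is *$j$-neutral* if $\int_0^Tt^mv\,dt=0$ for $0\le m\le n-j$, whatever the measurements. For $j=n+1$ this condition is empty. For $j\ge q$, it means that $v$ has no effect on $X_{\ge j}(T)$, because the rows $j,\dots,n$ are empty. Concatenation preserves neutrality.

We prove the following property by induction on $j=q,\dots,n+1$.

**Property $P_j$.** There are a $j$-neutral routine, of some length $T$, and a norm $|\cdot|_*$ on $\mathbb R^n$ such that
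$$|X(T)|_*\le\tfrac12|X(0)|_*+O(\Xi_j).$$

In other words, the routine contracts the state if $X_{\ge j}(0)$ is counted as a disturbance.

**Lemma 8.** *Property $P_q$ holds with a linear routine.*

**Proof.** We use inputs $v=\rho^{(n-q+1)}$, where $\rho$ is a sum of pulses. Each summand is $q$-neutral, and
$$X_{q+m}=\rho^{(m)}+O(\Xi_q),\qquad0\le m\le n-q.\tag{12}$$
Write $W=(X_p,\dots,X_{q-1})$.

*First step: a fast cycle.* Let $a\in\mathbb R$ be a set-point known to the controller, and let $0<h\le1$. For $0\le s\le2$, put
$$Z_i(s)=h^{i-p}X_i(hs)\quad(i<q),\qquad\bar Z=(Z_p-a,Z_{p+1},\dots,Z_{q-1}).$$
Then $Z'=AZ+Bh^{q-p}\rho(hs)+g$, where $g$ collects the remaining terms. For $p\le i<q$, the nonlinear part of $g_i$ satisfies
$$h^{i-p+1}|f_i|\le\theta h\sum_{p<r\le i}|Z_r|\le Ch|\bar Z|.\tag{13}$$
The contributions of $\delta$ and of $X_q-\rho$ have $L^1$ norm $O(\Xi_q)$. In this step, $C$ is independent of $h$ and $a$.

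Take $\rho=0$ for $s\in[0,1]$. By (12), the terms $f_i$ with $i<p$ are then $O(\Xi_q)$. The vector $\bar Z$ obeys the last $q-p$ equations of the chain, so (13) and Gronwall's inequality yield
$$\int_0^1|g|\,ds\le Ch|\bar Z(0)|+O(\Xi_q).$$
Apply the observability Gramian formula of the unperturbed chain to $h^{1-p}y_1(hs)$ on $[0,1]$. This gives a linear estimate $\hat Z$ of $Z(0)$ whose error depends only on $g$ and on the noise. Hence
$$|\hat Z-Z(0)|\le Ch|\bar Z(0)|+O(\Xi_q).\tag{14}$$

On $s\in(1,2)$, choose the pulse that steers the unperturbed chain of length $q-p$ from $(\hat Z_p-a,\hat Z_{p+1},\dots,\hat Z_{q-1})$ at $s=0$ to zero at $s=2$. Its coefficients are bounded by $C|\bar Z(0)|+O(\Xi_q)$. By Gronwall's inequality, so is $\sup_{[0,2]}|\bar Z|$. Equations (13) and (14) then give
$$|\bar Z(2)|\le Ch|\bar Z(0)|+O(\Xi_q).$$
Fix $h$ so that $Ch\le1/2$.

*Second step: holding a set-point.* Repeat this cycle with the same $a$ for a time $\tau\in2h\mathbb N$, $\tau\ge1$. Up to $O(\Xi_q)$, the deviations and the pulse amplitudes decrease geometrically. Using (12), we obtain
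$$\int_0^\tau\big(|W-ae_1|+|X_{\ge q}|\big)dt+\tau|W(\tau)-ae_1|\le C|W(0)-ae_1|+O(\Xi_q).\tag{15}$$
From now on $C$ may depend on $h$, but not on $\tau$.

*Third step: slow steering.* Perform $p+1$ holds of length $\tau$, with set-points $a_0,\dots,a_p$, where $a_0=a_p=0$. Put
$$G_i(s)=\tau^{i-p}X_i(\tau s)\quad(i<p),\qquad R=|G(0)|+|W(0)|.$$
By (14), the first cycle provides a linear estimate $\hat G$ with
$$|\hat G-G(0)|\le CR/\tau+O(\Xi_q).$$
On $[\nu,\nu+1)$ we have $G'=AG+Ba_\nu+\tilde g$, where $\tilde g$ collects $X_p-a_\nu$ and the scaled terms $f_i+\delta_i$, $i<p$.

An integrator chain sampled with a zero-order hold is controllable. We can therefore choose $a_1,\dots,a_{p-1}$, linearly in $\hat G$, to steer the unperturbed chain from $\hat G$ at $s=0$ to zero at $s=p$. By (15), all set-points and all values $|W(\nu\tau)|$ are at most $CR+O(\Xi_q)$.

Since $\tau^{i-p}\le1/\tau$ and $|f_i|\le C|X_{\ge q}|$ for $i<p$, estimate (15) also gives
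$$\int_0^{p+1}|\tilde g|\,ds\le CR/\tau+O(\Xi_q).$$
Together with (15) for the last hold, this yields
$$|G(p+1)|+|W((p+1)\tau)|\le CR/\tau+O(\Xi_q).$$
Take $\tau\ge2C$ and the norm $|X|_*=|G|+|W|+|X_{\ge q}|$. ∎

**Lemma 9.** *For $q\le j\le n$, property $P_j$ implies $P_{j+1}$. If row $j-1$ is empty, linearity of the routine is preserved.*

**Proof.** Let $\mathcal R$ be the routine of $P_j$, of length $T$. After any $j$-neutral routine, $X_j=X_j(0)+O(\Xi_{j+1})$ and $X_{\ge j+1}=O(\Xi_{j+1})$. Running $\mathcal R$ a total of $m$ times therefore gives
$$|X(mT)|\le C_1\big(2^{-m}|X(0)|+|X_j(0)|\big)+O(\Xi_{j+1}),\tag{16}$$
where $C_1$ is independent of $m$.

Let $\chi_j$ be a pulse that steers the unperturbed chain from $0$ to $e_j$ in unit time. We call the input $r\chi_j$ a *shift by $r$*. It is $(j+1)$-neutral and adds $r+O(\Xi_{j+1})$ to $X_j$. Two opposite shifts, applied at any two times, are together $j$-neutral.

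*First step: reduction to estimation.* It suffices to find, for each $\varepsilon>0$, a $j$-neutral routine and a Lipschitz functional $\hat r$ of its measurements, vanishing at zero, such that
$$|\hat r-X_j(0)|\le\varepsilon|X(0)|+O(\Xi_{j+1}).\tag{17}$$
Indeed, run that routine, shift by $-\hat r$, and then run $\mathcal R$ a total of $m$ times. The result is $(j+1)$-neutral. By (11) and (16), its final state has norm at most
$$C_1(2^{-m}C_\varepsilon+\varepsilon)|X(0)|+O(\Xi_{j+1}).$$
Choosing first $\varepsilon$ and then $m$ gives $P_{j+1}$.

*Second step: a linear estimate when row $j-1$ is empty.* Run $\mathcal R$ a total of $m$ times. Integrating the rows $j-1,\dots,n$ gives
$$X_{j-1}(mT)=X_{j-1}(0)+mT\,X_j(0)+I+O(\Xi_{j+1}),\qquad I=\int_0^{mT}\frac{(mT-t)^{n-j+1}}{(n-j+1)!}\,v\,dt .$$
The controller knows $I$. By (16), the estimate $\hat r=-I/(mT)$ satisfies (17) with $\varepsilon=(1+2C_1)/(mT)$.

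*Third step: a nonlinear estimate in general.* Fix an integer $N\ge1$. Listen once to obtain $\sigma$, and set $r_\nu=C_0\sigma\nu/N$ for $-N\le\nu\le N$. By (10), some index $\nu_0$ satisfies
$$|r_{\nu_0}-X_j(0)|\le C_0^2|X(0)|/N+O(\Delta).\tag{18}$$
For each $\nu$ in turn, perform the following trial.

1. Shift by $-r_\nu$.
2. Run $\mathcal R$ a total of $m_\nu$ times, and call the resulting state $X^\nu$.
3. Listen to obtain $\sigma_\nu$.
4. Shift by $r_\nu$.

The whole routine is $j$-neutral. By (11), the state after operation 1 is bounded by $K_\nu(|X(0)|+\Delta)$, where $K_\nu$ depends only on earlier choices. Choose $m_\nu$ so that $C_1K_\nu2^{-m_\nu}\le1/N$. Then
$$X_j^\nu=X_j(0)-r_\nu+O(\Xi_{j+1}),\qquad|X^\nu|\le\frac{|X(0)|}{N}+C_1|X_j(0)-r_\nu|+O(\Xi_{j+1}).\tag{19}$$
Define
$$\hat r=\min_\nu\,(r_\nu+C_0\sigma_\nu).$$
By (10) and the first part of (19), every term in this minimum is at least $X_j(0)-O(\Xi_{j+1})$. By (10), (18) and the second part of (19), the term with index $\nu_0$ is at most
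$$X_j(0)+\frac{2C_0^2+C_0^4C_1}{N}\,|X(0)|+O(\Xi_{j+1}).$$
Since $C_0$ and $C_1$ do not depend on $N$, (17) holds for large $N$. ∎

### 4.4 Stability analysis of the closed-loop system

Lemmas 8 and 9 give $P_{n+1}$. Repeat its routine periodically and apply (8). By (7),
$$|X((m+1)T)|_*\le\tfrac12|X(mT)|_*+C\big(e^{-\mu mT}\|u_0\|+D((m+1)T)\big).$$
For $mT\le t\le(m+1)T$, estimate (11) and causality give
$$|X(t)|+\|\bar u(\cdot,t)\|\le C\big(|X(mT)|+e^{-\mu mT}\|u_0\|+D(t)\big).$$
These inequalities and (7) prove (6), with linear $\Gamma$ and any $0<\omega<\min\{\mu,(\ln2)/T\}$. This proves sufficiency in (i).

The condition in (ii) implies (S1) and makes row $q-1$ empty. It also implies (S2), with $r=j-1$. Every application of Lemma 9 then preserves linearity, which proves sufficiency in (ii).

## 5 Necessity of the structural conditions

Let $u_0=0$, and let all disturbances vanish. We suppose that a controller satisfies
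$$|X(t)|+\|u(\cdot,t)\|\le Me^{-\omega t}|X(0)|\quad\text{for all admissible }f,\tag{20}$$
and derive a contradiction when the relevant condition fails and $\theta$ is large. The next lemma, proved in Appendix C, extends the conclusion to time-independent nonlinearities.

**Lemma 10.** *Let $n\ge3$. A controller that satisfies (6) for all time-independent admissible $f$ satisfies (20).*

We use three elementary facts.

- A curve is a closed-loop solution whenever it is compatible with the controller and with (2)–(4), and its *residual* $\dot X-AX-Bu(0,\cdot)$ obeys (5).
- By uniqueness, a solution can be continued from any time with any admissible $f$.
- Taking $X(0)=0$ in (20) shows that $\mathcal C(0)=0$.

Components of $f$ that are not specified below are zero.

### 5.1 Arbitrary controllers

If $(i,i+1)\in S$, the choice $f_i=-X_{i+1}$ keeps $X_i$ constant. Hence (S0) is necessary. This $f$ is time-independent, and no other obstruction arises for $n\le2$.

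Now fix a pair $(i,j),(k,l)$. It violates (S1) exactly in Cases 1–4 below. When $l\le i+1$, put $\xi=X_l+\dots+X_{j-1}$, so that
$$\dot\xi=\xi-X_l+X_j+\sum_{r=l}^{j-1}f_r.\tag{21}$$

**Case 1: $k<j$ and $l\le i$.** For $f=-X_je_i+X_le_k$, equation (21) reads $\dot\xi=\xi$. This contradicts (20).

**Case 2: $k\ge j$ and $l\ge i+1$.** For the same $f$, the curve $X=e^t(e_{i+1}+\dots+e_k)$, $u=0$ has zero output. It is therefore an unbounded closed-loop solution.

**Case 3: $k<j$ and $l=i+1$.** Start from $X(0)=e_i$. On $[m,m+1)$ choose
$$f_i=3|X_j|,\qquad f_k=X_l+s_m|X_l|,$$
where $s_m=\pm1$ and $s_m\xi(m)=|\xi(m)|$. Then $\dot\xi=\xi+X_j+s_m|X_l|$. Since $1\le e^t\le3$ on $[0,1]$,
$$|\xi(m+1)|\ge|\xi(m)|+\int_m^{m+1}\big(|X_l|-3|X_j|\big)dt .$$
On the other hand, $\dot X_i\ge3|X_j|-|X_l|$. Thus $X_i(m)+|\xi(m)|$ is nondecreasing, and
$$|X(m)|\ge n^{-1/2}\quad\text{for all }m\in\mathbb N.\tag{22}$$

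**Case 4: $k\ge j$ and $l\le i$.** Let $\theta\ge\kappa:=200\cdot2^nn!$. We show that any solution reaching a state with $\xi=\xi_0\ne0$ can be continued to a state with $|\xi|\ge\frac54|\xi_0|$. Iterating this contradicts (20). The idea is to build two continuations with the same output and to keep the worse one.

Measure time from the start of the continuation. Replacing $X,u$ by $-X,-u$ and $\mathcal C$ by $y\mapsto-\mathcal C(-y)$ if necessary, we may assume $\xi_0>0$. Put $\varepsilon=\xi_0/40$.

*First step: the first continuation.* Let $t_0=0$. Let $t_{\nu+1}$ be the first time after $t_\nu$ at which $|X_l-X_l(t_\nu)|=\varepsilon$, or $\infty$ if there is none. On $[t_\nu,t_{\nu+1})$ put $\eta=(|X_l(t_\nu)|-\varepsilon)_+$. Then
$$0\le\eta\le|X_l|\le\eta+2\varepsilon.\tag{23}$$
Let $Y(t)=\int_0^t\eta$, with $Y=0$ for $t<0$. Define $E(t)\in\mathbb R^n$ by
$$E_k=\kappa Y,\qquad E_r(t)=\int_0^tE_{r+1}\quad(i<r<k),\qquad E_r=0\ \text{ otherwise}.$$
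Continue $X$ with
$$f_i(t,X)=-X_j-\big(E_j-E_{i+1}-|X_j+E_j|\big)_+ .$$
Since all components of $E$ are nonnegative, $|f_i|\le2|X_j|$.

This definition is not circular: on $[t_\nu,t_{\nu+1})$, the function $E$ is a polynomial determined at time $t_\nu$. By (20), $X_l$ and $\dot X_l$ are bounded uniformly over all stages. Hence the times $t_\nu$ do not accumulate, and $Y$ grows at most linearly.

*Second step: a stopping time.* Let $T$ be the first $t\ge\frac12$ with $Y(t)\le2Y(t-\frac12)$. It is finite, since otherwise $Y(\frac12)>0$ and $Y$ would grow exponentially. We have
$$Y(t-\tfrac12)\le\tfrac12Y(t)\quad\text{for }t\le T,\qquad\text{with equality at }t=T.\tag{24}$$

Let $g$ be nondecreasing, vanish for $t\le0$, and satisfy the inequality in (24). Its primitive has the same three properties, and
$$\int_0^tg\le\tfrac12\sum_{m\ge0}g(t-m/2)\le g(t),\qquad t\le T.$$
Applying this repeatedly shows that $E_{i+1}\le E_j$ on $[0,T]$.

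With $b=k-j+1\in[1,n]$, property (24) also gives
$$\int_0^Te^{T-t}\eta\,dt\le\sum_{m\ge0}e^{(m+1)/2}2^{-m}Y(T)\le10Y(T),\qquad E_{j-1}(T)\ge\frac{\kappa Y(T)}{2^{b+1}b!}\ge100Y(T).\tag{25}$$

*Third step: the second continuation.* On $[0,T]$ put $\tilde X=X+E$. Then $\tilde X_1=X_1$ and $\tilde X_l=X_l$. With the same $u$ and $U$, the only nonzero residuals of $\tilde X$ are
$$\tilde f_i=f_i-E_{i+1}=-\tilde X_j+\min\{E_j-E_{i+1},|\tilde X_j|\},\qquad\tilde f_k=\kappa\eta .$$
The minimum is nonnegative. By (23), these residuals obey (5), so $\tilde X$ is also a closed-loop continuation.

By (21), its value of $\xi$ satisfies $\dot{\tilde\xi}\ge\tilde\xi-|X_l|$. Using (23), (25) and $T\ge\frac12$, we find
$$\tilde\xi(T)\ge e^T(\xi_0-2\varepsilon)-10Y(T)\ge\tfrac32\xi_0-10Y(T).$$
If $Y(T)\le\xi_0/40$, then $\tilde\xi(T)\ge\frac54\xi_0$. Otherwise $\tilde\xi(T)-\xi(T)\ge E_{j-1}(T)\ge\frac52\xi_0$, so one of the two continuations has $|\xi|\ge\frac54\xi_0$ at time $T$. This settles Case 4.

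**Case 5: (S1) holds and the pair violates (S2).** Here $m=k-l+1\ge2$, and $(r,r)\in S$ for all $k<r<j$. Choose a smooth $2$-periodic function $g$ of mean zero, positive on $(0,1)$ and negative on $(1,2)$, such that
$$g(t)=t+\frac{t^m}{m!}\ \text{ near }0,\qquad g(t)=-(t-1)+\frac{(t-1)^m}{m!}\ \text{ near }1.$$
Then $g^{(m)}=1$ near the zeros of $g$, so $|g^{(m)}-1|\le C|g|$. Set $u=0$ and
$$X_r=g^{(r-l)}\quad(i<r\le k),\qquad X_r=1\quad(k<r\le j),\qquad X_r=0\ \text{ otherwise},$$
where negative orders denote periodic primitives of mean zero.

The residuals are $f_i=-X_{i+1}$, $f_k=g^{(m)}-1$, and $f_r=-X_r$ for $k<r<j$. Since $X_j=1$ and $X_l=g$, they obey (5) for large $\theta$. The output is zero, so this nonzero periodic curve is a closed-loop solution, contradicting (20).

For each $n$ there are finitely many choices of indices, so all these constructions are admissible above a common threshold $\theta_n$. This proves necessity in (i).

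### 5.2 Linear controllers

Let $\mathcal C$ be linear. The boundary values of $u$ are convolutions of $U$ with locally integrable kernels. Equip $L^2(0,T)$ with the weight $e^{-\lambda t}$. The norm of a causal linear operator does not increase under this weighting, whereas the norms of these convolutions tend to zero as $\lambda\to\infty$. A Neumann series therefore eliminates the loop through $y_2$ and gives
$$u(0,\cdot)=\mathcal GX_1,$$
where $\mathcal G$ is causal, linear and bounded on each $L^2(0,T)$. It is LTI if $\mathcal C$ is.

By Section 5.1, it remains to exclude a pair with $l\ge i+2$ and $k=j-1$. Put
$$(i',j')=(n+1-j,\;n+1-i),\qquad(k',l')=(n+1-l,\;n+1-k).$$
Then $l'=i'+1$ and $k'<j'$, as in Case 3.

Fix an integer $T\ge1$. Let $\mathcal G^\sharp$ be the adjoint $\mathcal G^*$ on $L^2(0,T)$, conjugated by time reversal. It is bounded and causal. A contraction argument in the weighted norm shows that
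$$\dot Z=AZ+B\mathcal G^\sharp Z_1+f(t,Z)$$
is uniquely solvable for globally Lipschitz $f$. The construction leading to (22) uses only this solvability. It yields a solution with
$$|Z(0)|=1,\qquad|Z(T)|\ge n^{-1/2},\qquad f=\Theta^\sharp(t)Z,$$
where $\Theta^\sharp$ is supported on $\{(i',j'),(k',l')\}$ and has entries bounded by $3$.

Let $J$ reverse the order of the coordinates. Then $\Theta(t)=J\Theta^\sharp(T-t)^TJ$ is admissible for $S$, and $P(t)=JZ(T-t)$ satisfies
$$-\dot P=(A+\Theta)^TP+e_1\mathcal G^*P_n .$$
Let $X$ solve the original closed loop with $f=\Theta X$ and $X(0)=P(0)$. The derivative of $P^TX$ is $P_n\mathcal GX_1-X_1\mathcal G^*P_n$, whose integral over $[0,T]$ vanishes. Hence
$$|P(0)|^2=P(T)^TX(T)\le Me^{-\omega T}|P(0)|.$$
It follows that $n^{-1/2}\le Me^{-\omega T}$, which is false for large $T$. This proves necessity in (ii).

### 5.3 Linear time-invariant controllers

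Let $\mathcal C$ be LTI, and suppose $S$ contains a pair. We may assume (S0) and (S1). Row $n$ is then empty, so $\dot X_n=\mathcal GX_1$.

The operator $\mathcal G$ commutes with convolutions. Any two closed-loop solutions $X,\tilde X$, even for different $f$, therefore satisfy
$$X_1*\big(\tilde X_n-\tilde X_n(0)\big)=\tilde X_1*\big(X_n-X_n(0)\big).$$
All these functions are bounded, by (20). Write $\mathcal Lg=\int_0^\infty e^{-t}g\,dt$. Applying $\mathcal L$ shows that the vectors
$$(\alpha,\beta)=\big(\mathcal LX_1,\ \mathcal LX_n-X_n(0)\big)$$
of all closed-loop solutions lie on one line through the origin. Let $(\alpha_*,\beta_*)\ne0$ span this line.

Take $f=aX_je_i+bX_le_k$ with constants $a,b$, and $X(0)=e_k$. Applying $\mathcal L$ to (1) gives $\mathcal LX_r=\beta$ for $r>k$ and $\mathcal LX_r=\mathcal LX_k$ for $i<r\le k$. The remaining rows give $\alpha=\mathcal LX_k+a\beta$ and $(1-b)\mathcal LX_k=1+\beta$. Thus
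$$(1-b)(\alpha-a\beta)-\beta=1.\tag{26}$$
Choose $a=\pm1$ with $|\alpha_*-a\beta_*|=|\alpha_*|+|\beta_*|$, and put $b=1-\beta_*/(\alpha_*-a\beta_*)\in[0,2]$. The left side of (26) then vanishes on the whole line, a contradiction. This proves necessity in (iii) and completes the proof of Theorem 3. ∎

## 6 Conclusion

For the cascade (1)–(4), we have classified the linear-growth patterns that admit uniform disturbance-to-state stabilization by output feedback at every known growth rate. Triangular structure is exactly what LTI control requires. General controllers also tolerate backward entries nested inside the forward ones, subject to (S2). The answer does not depend on the reaction coefficient.

The controllers use exact knowledge of $c$, and their periods and gains may be very large. We have not determined the largest tolerable $\theta$ for the excluded patterns. We have also not treated the weaker problem in which the stability estimate may depend on the individual nonlinearity.

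## Appendix A. Proof of Lemma 6

Let $\phi_m$ be the normalized Neumann eigenfunctions of $\partial_{xx}+c$, with eigenvalues $\lambda_m=c-m^2\pi^2$. Choose $N$ so that $\lambda_m\le-\frac12(1+m^2\pi^2)$ for $m>N$. Put $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_N)$ and $b=(\phi_m(1))_{m\le N}$.

The eigenvalues are distinct and no entry of $b$ vanishes. Hence there is a vector $\kappa$ such that $\Lambda+b\kappa^T$, and therefore its transpose, is Hurwitz. Let $g=\sum_{m\le N}\kappa_m\phi_m$. Define $\mathcal C_0\zeta=\langle g,\hat w\rangle$, where
$$\hat w_t=\hat w_{xx}+c\hat w+g\,(\hat w(1,t)-\zeta),\quad\hat w_x(0,t)=0,\quad\hat w_x(1,t)=\langle g,\hat w\rangle,\quad\hat w(\cdot,0)=0.$$
The coupling terms are bounded forms on $H^1\times L^2$ or $L^2\times H^1$. The variational theory of parabolic equations thus gives the boundedness of $\mathcal C_0$ and the unique solvability of the loop.

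Call the projection on the modes $m\le N$ the head, and the remainder the tail. Let $z_1,\dots,z_4$ be, in this order, the tail of $w-\hat w$, the head of $w-\hat w$, the head of $\hat w$, and the tail of $\hat w$. Each is driven only by the preceding ones and by the disturbances.

The two heads have the Hurwitz matrices above. For the tails, use the energy identity, the choice of $N$ and the trace inequality. We obtain quadratic functionals $V_r$, equivalent to $\|z_r\|^2$, such that almost everywhere
$$\dot V_r\le-\|z_r\|_{H^1}^2+C\Big(D^2+\sum_{s<r}\|z_s\|_{H^1}^2\Big).$$
A suitable positive combination $V$ then satisfies $\dot V\le-2\mu V-w(0,t)^2+CD^2$ for some $\mu>0$. Integration and the Cauchy–Schwarz inequality give (7). ∎

## Appendix B. Proof of Lemma 7

The second inequality in (10) follows from Gronwall's inequality. For the first, fix $\Theta$ along the solution. By linearity, it suffices to treat $\Delta=0$, uniformly in $\Theta$.

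A sequence of solutions of $\dot X=(A+\Theta)X$ with bounded initial values has a subsequence converging locally uniformly to such a solution. This follows from the Arzelà–Ascoli theorem and weak-* compactness of the matrices $\Theta$.

If the inequality failed for all $T_0$ and $C_0$, there would be solutions with $|X^\nu(0)|=1$ and $\|X_1^\nu\|_{L^2(0,\nu)}\le1/\nu$. A limit would be a nonzero *silent* solution, meaning a solution on $[0,\infty)$ with $X_1\equiv0$. We show that there is none.

A silent solution with $X_q\equiv0$ vanishes. Indeed, $X_{\ge q}\equiv0$ in that case. For $i<q$, the identities $X_1=\dots=X_i=0$ then give $f_i=0$, and hence $X_{i+1}=0$.

For a nonzero silent solution, $X_q$ is therefore a nonzero polynomial. In particular, $X_q(t+s)/X_q(t)\to1$ as $t\to\infty$, locally uniformly in $s$. If $X_q(t_\nu)/|X(t_\nu)|\to0$ along some $t_\nu\to\infty$, a limit of $X(t_\nu+\cdot)/|X(t_\nu)|$ would contradict the preceding paragraph. Thus $|X|\le C|X_q|$ for large $t$. A limit of $X(\nu+\cdot)/X_q(\nu)$ is then a bounded solution with $X_q\equiv1$, which we again denote by $X$.

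Let $k<q$ be the largest index whose row is not exactly $\{(k,k)\}$. Since row $p$ is empty, $k\ge p$. By (S2), applied with a forward entry in column $q$, row $k$ is empty.

Let $k<r<q$, and suppose that eventually $|X_{r+1}|\ge\varepsilon>0$. In the band $|X_r|\le\varepsilon/(2\theta)$, the derivative $\dot X_r$ then has a fixed sign and modulus at least $\varepsilon/2$. So $X_r$ eventually stays outside this band. By descending induction, $X_{k+1}$ is eventually bounded away from zero. Since $\dot X_k=X_{k+1}$, the component $X_k$ is unbounded, a contradiction. ∎

## Appendix C. Proof of Lemma 10

Let $(X,u)$ be an undisturbed closed-loop solution on $[0,T]$, with $u_0=0$ and $f=\Theta(t)X$. The signal $v=u(0,\cdot)$ is continuous, because the heat kernel between the two distinct endpoints is bounded on $[0,T]$.

Approximate $\Theta$ in $L^1$ by a smooth matrix $\tilde\Theta$ with the same pattern and bound. The curve $Z=X+\int_0^t(\tilde\Theta-\Theta)X$ is uniformly close to $X$. It is $C^1$, since $\dot Z=(A+\tilde\Theta)X+Bv$.

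By Whitney's theorem, smooth embeddings of $[0,T]$ in $\mathbb R^n$ are $C^1$-dense when $n\ge3$. Choose such an embedding $\tilde X$ close to $Z$. The entries of $\tilde\Theta\circ\tilde X^{-1}$ are Lipschitz on its image. Extend those indexed by $S$ to Lipschitz functions $\Psi_{ij}:\mathbb R^n\to[-\theta,\theta]$, and set the others to zero.

The map $\tilde f(x)=\Psi(x)x$ is admissible and time-independent. The pair $(\tilde X,u)$ solves the closed loop for $\tilde f$, with unchanged $y$ and $U$, under the disturbances
$$d_1=\dot{\tilde X}-\dot Z+(A+\tilde\Theta)(X-\tilde X),\qquad d_5=(X_1-\tilde X_1,\,0).$$
Both can be made arbitrarily small in the supremum norm. Applying (6) and passing to the limit gives (20). ∎
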